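\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\mm{{\mathfrak m}}
\def\vp{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Redundancy and local H\"older stability for phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A frame of $\C^n$ does $\alpha$-H\"older stable phase retrieval near $x$ if, among vectors close to $x$, an error of size $\vp$ in the magnitudes of the frame coefficients determines $x$ to within $O(\vp^\alpha)$, up to a unimodular scalar. We ask how many vectors are needed for this to hold near every $x$. Some positive exponent is available with $2n-1$ vectors, while the exponent $1$ requires about $4n$. We prove that for $k\geq2$ and $n\geq(k+1)^4$, almost every frame of $m$ vectors has the exponent $1/k$ near every $x$ if and only if $m>(1+1/k)(2n-2)$. We also prove that Gaussian frames lose this exponent with high probability within $O(k)$ vectors of the threshold. Thus the best local exponent of a random frame is a step function of its redundancy $m/n$, with jumps at $4,3,8/3,5/2,\dots$.
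\end{abstract}

\maketitle

\section{Introduction}

A {\em frame} of $\C^n$ is a spanning family $(x_j)_{j=1}^m\subseteq\C^n$, and its {\em analysis operator} $\Theta:\C^n\to\C^m$ is given by $\Theta x=(\langle x,x_j\rangle)_{j=1}^m$. We assume throughout that $m\geq n\geq2$. In diffraction imaging and in quantum tomography one observes only the vector of magnitudes $|\Theta x|$; see \cite{GKR} for a survey. The frame does {\em phase retrieval} if $|\Theta x|$ determines each $x$ up to a unimodular scalar. A generic frame of $4n-4$ vectors has this property \cite{CEHV}, and $(4-o(1))n$ vectors are necessary \cite{HMW}. Although $4n-5$ vectors occasionally suffice \cite{V}, Li \cite{L} recently proved Vinzant's conjecture that $4n-5$ Gaussian vectors fail with probability tending to one.

Alharbi, Alshabhi, Freeman, and Ghoreishi \cite{AAFG} introduced a local version of the problem, in which $x$ is compared only with nearby vectors. We consider their condition with an arbitrary exponent. For $0<\alpha\leq1$, we say that the frame does {\em $\alpha$-H\"older stable phase retrieval near $x$} if there are $C,\delta>0$ so that
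\begin{equation}\label{E:holder}
\min_{|\lambda|=1}\|x-\lambda y\|\leq C\big\||\Theta x|-|\Theta y|\big\|^\alpha\qquad\text{whenever }\|x-y\|<\delta.
\end{equation}
The constants may depend on $x$. The case $\alpha=1$ is the one studied in \cite{AAFG}. It is shown there that every real frame satisfies it near every vector, while a basis of $\C^n$ does not.

The global version of \eqref{E:holder} gives nothing new, as H\"older stability on a linear space implies Lipschitz stability \cite{FOPT}. Exponents smaller than $1$ do occur on nonlinear subsets of infinite dimensional spaces \cite{CCD,FT}. We show that they also occur locally in $\C^n$, where they are governed by the number of frame vectors.

In Section \ref{S:ends} we identify the two ends of the scale. A frame of $\C^n$ has some positive exponent near each vector exactly when it has the complement property, which holds for a generic frame of $2n-1$ vectors. It has an exponent greater than $1/2$ near each vector exactly when it does phase retrieval. Our main theorem describes the range between $2n$ and $4n$ vectors.

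\begin{thm}\label{T:main}
Let $k\geq2$ and $n\geq k+1$.
\begin{enumerate}
\item If $m>(1+\frac1k)(2n-2)$ and $n\geq(k+1)^4$, then almost every frame of $m$ vectors in $\C^n$ does $\frac1k$-H\"older stable phase retrieval near every $x\in\C^n$.
\item If $m\leq(1+\frac1k)(2n-2)$, then there is a nonempty open set of frames of $m$ vectors in $\C^n$, each of which has a vector $x$ where \eqref{E:holder} fails for all $\alpha>\frac1{k+1}$.
\end{enumerate}
\end{thm}

For example, if $n\geq81$ then the number of generic vectors needed for the exponent $1/2$ is exactly $3n-2$. We prove (1) in Section \ref{S:generic} and (2) in Section \ref{S:sharp}. An open set of frames can have very small probability, so in Section \ref{S:random} we show that the failure is typical.

\begin{thm}\label{T:random}
Fix $k\geq1$, and let $m=m(n)$ satisfy $n<m\leq(2+\frac2k)n-20k$. Let $x_1,\dots,x_m$ be independent standard Gaussian vectors in $\C^n$. With probability tending to $1$ as $n\to\infty$, there is $x\in\C^n$ where \eqref{E:holder} fails for all $\alpha>\frac1{k+1}$.
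\end{thm}

\begin{cor}\label{C:stairs}
Suppose that $m/n\to\rho\in(2,\infty)$ and that $\rho/(\rho-2)$ is not an integer. With probability tending to $1$, the largest $\alpha$ for which a Gaussian frame does $\alpha$-H\"older stable phase retrieval near every $x\in\C^n$ is
$$\alpha=\Big\lfloor\frac{\rho}{\rho-2}\Big\rfloor^{-1}.$$
\end{cor}

The first jump, at $\rho=4$, is the injectivity threshold, and there the results of \cite{CEHV,L} are sharper than ours. To our knowledge, the thresholds for the exponents $1/2,1/3,\dots$ have not been considered before.

Singularity theory suggests their location. A Morin singularity \cite{Mo} with a direction of vanishing of order $k+1$ has codimension $k(m-2n+2)$ for maps from dimension $2n-2$ to dimension $m-1$. This count is not a proof, because frames give only a finite dimensional family of maps and the general transversality theorems do not apply to it. In fact, for $k=1$ it predicts $4n-3$ in place of $4n-4$.

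Our theorems concern generic and random frames. We leave open whether specially designed frames can reach the exponent $1/k$ with a limiting redundancy below $2+2/k$, and whether the hypothesis $n\geq(k+1)^4$ can be removed.

\section{Phase retrieval near every $x\in\C^n$}\label{S:ends}

A frame does {\em phase retrieval near $x$} if every $y$ sufficiently close to $x$ with $|\Theta y|=|\Theta x|$ is a unimodular multiple of $x$. It has the {\em complement property} if, whenever it is split into two parts, one of the parts spans. This property characterizes phase retrieval in $\R^n$ \cite{BCE}, and it is necessary but not sufficient in $\C^n$ \cite{BCMN}.

All of our instabilities come from curves of the following kind, whose name we borrow from rigidity theory \cite{CS}. A {\em flex of order $k$} at $x$ is a polynomial $y(t)=y_0+y_1t+\dots+y_kt^k$ such that $y_0=x$, the vectors $y_0,y_1$ are linearly independent, and
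$$|\Theta y(t)|=|\Theta x|+O(|t|^{k+1})\qquad\text{as }t\to0\text{ in }\R.$$
Projecting onto $x^\perp$, as in \cite[Lemma 4.1]{AAFG}, gives $\min_{|\lambda|=1}\|x-\lambda y(t)\|\geq c|t|$ for some $c>0$ and all small $t$. Hence {\em a flex of order $k$ at $x$ rules out \eqref{E:holder} for all $\alpha>1/(k+1)$}.

The next proposition is elementary. Its second part essentially combines \cite[Theorem 4.3]{AAFG} with the differential criterion for injectivity in \cite{BCMN}.

\begin{prop}\label{P:ends}
Let $(x_j)_{j=1}^m$ be a frame of $\C^n$.
\begin{enumerate}
\item It does phase retrieval near every $x$ if and only if it has the complement property. In this case, each $x$ satisfies \eqref{E:holder} for some $\alpha>0$.
\item Each $x$ satisfies \eqref{E:holder} for some $\alpha>1/2$ if and only if the frame does phase retrieval. In this case one may take $\alpha=1$.
\end{enumerate}
\end{prop}

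\begin{proof}
(1) If the complement property fails, there are nonzero $y,z$ such that $\Theta y$ and $\Theta z$ have disjoint supports. The vectors $y+e^{it}z$ show that phase retrieval fails near $y+z$.

Now assume the complement property. The linear map $\Lambda M=(\langle Mx_j,x_j\rangle)_{j=1}^m$ on $\C^{n\times n}$ sends $yz^*$ to $(\langle y,x_j\rangle\overline{\langle z,x_j\rangle})_{j=1}^m$, so it annihilates no matrix of rank one. By compactness, $\|\Lambda M\|\geq c\|M\|$ on such matrices for some $c>0$. Thus the complex algebraic set $\{M:\operatorname{rank}M\leq1,\ \Lambda M=\Lambda(xx^*)\}$ is compact, and hence finite. It follows that $|\Theta y|=|\Theta x|$ has finitely many solutions up to phase, which gives phase retrieval near $x$. The \L ojasiewicz inequality for continuous semialgebraic functions \cite[Corollary 2.6.7]{BCR}, applied on a small closed ball around $x$, gives \eqref{E:holder} for some $\alpha>0$.

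(2) Phase retrieval in $\C^n$ is Lipschitz stable \cite[Corollary 2.3]{AAFG}. If phase retrieval fails, then $|\Theta x|=|\Theta y|$ for some linearly independent $x,y$. Let $v=i(x-y)$ and $z=x+y+cv$, with $c\in\R$ chosen so that $\langle z,x_j\rangle\neq0$ whenever $\langle v,x_j\rangle\neq0$. Each product $\langle z,x_j\rangle\overline{\langle v,x_j\rangle}$ is real, so $\langle v,x_j\rangle$ is a real multiple of $\langle z,x_j\rangle$. Hence $z+itv$ is a flex of order $1$.
\end{proof}

\section{H\"older stability for generic frames}\label{S:generic}

To prove Theorem \ref{T:main}(1) we must exclude every kind of instability, including those along singular curves. We do so by recording an instability in a finite dimensional algebra.

By a {\em local algebra} we mean a finite dimensional commutative real algebra $B=\R1\oplus N$, where $N$ is a nilpotent ideal. We write $B_\C=B\oplus iB$ and
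$$T_B=\{u\in B_\C:u\bar u\text{ is a positive multiple of }1\}.$$
A complex subspace $V\subseteq B_\C$ is {\em admissible} if it contains an invertible element of $B$, and $V\cup\overline V$ generates $B_\C$ as a unital algebra. Dimensions of semialgebraic sets are real dimensions; see \cite{BCR} for their standard properties.

\begin{lem}\label{L:algebra}
Suppose that $(x_j)_{j=1}^m$ does not do $\frac1k$-H\"older stable phase retrieval near $x$. Then there are a local algebra $B$ and a conjugate linear map $L:\C^n\to B_\C$ with admissible range so that $Lx_j\in T_B\cup\{0\}$ for all $j$. Moreover, either $B=\R[t]/(t^{k+1})$ or $\dim B=k+2$.
\end{lem}

\begin{proof}
We have $x\neq0$ because $\Theta$ is bounded below. Every vector can be rotated by a phase into the real hyperplane $Y=\{y:\langle y,x\rangle\in\R\}$ without increasing its distance to $x$. Let $P$ be the ring of real polynomials on $Y$, and let $\mm$ be the ideal of those vanishing at $x$. Let $I\subseteq\mm$ be the ideal generated by
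\begin{align*}
&|\langle y,x_j\rangle|^2-|\langle x,x_j\rangle|^2&&\text{for $j$ with }\langle x,x_j\rangle\neq0,\\
&\re\langle y,x_j\rangle\ \text{ and }\ \im\langle y,x_j\rangle&&\text{for $j$ with }\langle x,x_j\rangle=0.
\end{align*}
Each generator is $O(\||\Theta x|-|\Theta y|\|)$ near $x$. If $\mm^k\subseteq I+\mm^{k+1}$, then the $k$th powers of the coordinates of $y-x$ would give
$$\|y-x\|^k\leq C\big\||\Theta x|-|\Theta y|\big\|+C\|y-x\|^{k+1}$$
for $y\in Y$ near $x$. This implies \eqref{E:holder} with $\alpha=1/k$, contrary to our assumption.

Thus, in $A=P/(I+\mm^{k+1})$, the chain $A\supseteq\mm A\supseteq\dots\supseteq\mm^kA\supseteq0$ is strictly decreasing. If $\dim A=k+1$, then $\mm A$ has one generator, and we take $B=A\cong\R[t]/(t^{k+1})$. Otherwise we take for $B$ a quotient of $A$ of dimension $k+2$. One exists because every subspace between two consecutive terms of the chain is an ideal.

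Let $La$ be the class of the polynomial $y\mapsto\langle y,a\rangle$. The real and imaginary parts of these classes generate $B$, and $Lx$ is real and invertible. The definition of $I$ gives $Lx_j\in T_B\cup\{0\}$.
\end{proof}

We now count the conditions which this imposes on each frame vector.

\begin{lem}\label{L:torus}
If $V\subseteq B_\C$ is admissible and has complex dimension $s$, then $\dim(V\cap T_B)\leq s+1$. If $V\neq B_\C$, then $\dim(V\cap T_B)\leq s$.
\end{lem}

\begin{proof}
Let $Z\subseteq V\cap T_B$ be a smooth manifold and let $u\in Z$. Differentiating the condition $u\bar u\in\R1$ shows that each tangent vector $v$ at $u$ has $\re(v/u)\in\R1$. As $1\in u^{-1}V$, the tangent space is contained in
\begin{equation}\label{E:tangent}
u\big(\R1\oplus i(u^{-1}V\cap B)\big).
\end{equation}
The real dimension of $u^{-1}V\cap B$ is at most $s$, with equality only if $u^{-1}V$ is closed under conjugation. This proves the first claim.

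Suppose that $\dim Z=s+1$. Then for each $u\in Z$ the tangent space equals \eqref{E:tangent}, and $u^{-1}V$ is closed under conjugation. Fix $u_0\in Z$ and put $V_0=u_0^{-1}V$. For $w\in u_0^{-1}Z$, both $V_0$ and $w^{-1}V_0$ are closed under conjugation, so $(w/\bar w)V_0=V_0$. Differentiating at $w=1$ in the direction $ih$, where $h\in V_0\cap B$, gives $hV_0\subseteq V_0$. These $h$ span $V_0$, so $V_0$ is a unital subalgebra. Being finite dimensional, it contains the inverse of each of its elements which is invertible in $B_\C$.

Let $e\in V\cap B$ be invertible. Then $V_0$ contains $(e/u_0)(e/\bar u_0)$, which is a positive multiple of $e^2$. As $e$ is a nonzero scalar plus a nilpotent, the binomial series expresses $e$ as a polynomial in $e^2$. Thus $e\in V_0$ and $u_0=e(e/u_0)^{-1}\in V_0$. Hence $V=V_0$ is a unital subalgebra closed under conjugation, and admissibility gives $V=B_\C$.
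\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(1)]
Let $\eta=(2n-2)/k$. Our hypotheses give
\begin{equation}\label{E:slack}
m>2n-2+\eta\qquad\text{and}\qquad\eta\geq2(k+1)^3\geq(k+1)^3+2k+4.
\end{equation}
Fix $q\in\{k+1,k+2\}$ and $1\leq s\leq q$. Consider the semialgebraic set of triples $(B,L,(x_j)_{j=1}^m)$ satisfying the conclusion of Lemma \ref{L:algebra}, where $\dim B=q$ and $L$ has rank $s$. It suffices to show that its projection to $(\C^n)^m$ has dimension less than $2nm$.

We specify $B$ by the multiplication table of $N$, which takes at most $(k+1)^3$ parameters. The maps $L$ of rank $s$ take $2s(n+q-s)$ parameters. By Lemma \ref{L:torus}, each $x_j$ lies in a set of codimension at least $\min(s,q-1)$. So the dimension of the set of triples is at most $2nm+\kappa$, where
$$\kappa=(k+1)^3+2s(n+q-s)-m\min(s,q-1).$$
If $s<q$, then \eqref{E:slack} gives $\kappa\leq(k+1)^3-s(m-2n-2k-2)<0$. If $s=q=k+2$, then $(k+1)m>(k+2)(2n-2)+\eta$, and so $\kappa<(k+1)^3+2k+4-\eta\leq0$.

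In the remaining case, $B=\R[t]/(t^{k+1})$ is fixed and $L$ is onto. The set of pairs $(L,(x_j))$ has dimension at most $2nm+2(k+1)n-km$. Without changing the frame, we may replace $L$ by $w\cdot(\chi\circ L)$, where $w\in T_B$ and $\chi$ is an automorphism of $B$. Distinct pairs $(w,\chi)$ give distinct maps because $L$ is onto. The group $T_B=\{re^{ih}:r>0,\ h\in B\}$ has dimension $k+2$, and the automorphisms $t\mapsto b_1t+\dots+b_kt^k$ with $b_1\neq0$ have dimension $k$. Thus each nonempty fiber of the projection has dimension at least $2k+2$. The image has dimension at most $2nm+(k+1)(2n-2)-km<2nm$.
\end{proof}

\section{Open sets of frames with a flex}\label{S:sharp}

We now construct flexes which survive small perturbations of the frame. Let $\mathcal R=\R[t]/(t^{k+1})$ and $\mathcal C=\C[t]/(t^{k+1})$, and identify $\mathcal C^n$ with the polynomial curves of degree at most $k$. We describe a family of vectors by its functionals $\ell_j=\langle\cdot,x_j\rangle$. For $y\in\mathcal C^n$ with all $\ell_j(y(0))\neq0$, let
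$$\Psi(y)=(\log|\ell_j(y)|)_{j=1}^m\in(\mathcal R/\R1)^m.$$
Its derivative is the real linear map $D\Psi(y)v=(\re(\ell_j(v)/\ell_j(y)))_{j=1}^m$.

If $\Psi(y)=0$ and $y(0),y'(0)$ are linearly independent, then $y$ is a flex of order $k$. We call it {\em regular} if $D\Psi(y)$ is onto. A regular flex remains regular when functionals are deleted. By the implicit function theorem, all families close to one with a regular flex have a flex of order $k$. The main step is the case $n=k+1$.

\begin{lem}\label{L:base}
For $k\geq2$, there are $2k+2$ functionals on $\C^{k+1}$ for which $y(t)=(1,t,\dots,t^k)$ is a regular flex.
\end{lem}

\begin{proof}
Let $\mu\in\R$ be a constant to be chosen. For $\tau,\sigma\in\R$, define $a_0,\dots,a_k$ and a functional $\ell_{\tau,\sigma}$ by
$$\exp\big(i(\tau t+\sigma t^2+\mu\tau^{k-2}\sigma t^k)\big)=\sum_{p=0}^ka_pt^p\ \text{ in }\mathcal C,\qquad\ell_{\tau,\sigma}(z)=\sum_{p=0}^ka_pz_p.$$
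Any family of these functionals has $\Psi(y)=0$. For $2k+2$ of them, $D\Psi(y)$ maps a space of dimension $2(k+1)^2$ to one of dimension $2k(k+1)$. So we need its kernel to have dimension at most $2k+2$.

We use the points $(\tau,\sigma)=(j\vp,0)$ for $0\leq j\leq k+1$ and $(j\vp,\vp)$ for $0\leq j\leq k-1$. A curve $v$ is in the kernel when the coefficients of $t,\dots,t^k$ in $\re(\ell_{\tau,\sigma}(v)\overline{\ell_{\tau,\sigma}(y)})$, which are polynomials in $\tau,\sigma$, vanish at these points. Take divided differences and let $\vp\to0$. The limiting system says that these $k$ polynomials contain none of the monomials
\begin{equation}\label{E:monomials}
\tau^w\quad(0\leq w\leq k+1),\qquad\tau^{w-2}\sigma\quad(2\leq w\leq k+1).
\end{equation}
Since rank is lower semicontinuous, it suffices to prove that the solution space of the limiting system has dimension at most $2k+2$.

Give $\tau$ weight $1$ and $\sigma$ weight $2$, so that $a_p$ is homogeneous of weight $p$. Write the $p$th coordinate of $v$ as $\sum_{h=0}^kv_{p,h}t^h$. The unknown $v_{p,h}$ enters the coefficient of $t^l$ only in weight $l+p-h$. The system therefore splits into blocks indexed by $d=p-h\in\{-k,\dots,k\}$. Fix $d$. Put $c_p=v_{p,p-d}$ for $\max(0,d)\leq p\leq\min(k,k+d)$, and $c_p=0$ otherwise. Block $d$ says that no monomial from \eqref{E:monomials} with weight $d+1\leq w\leq d+k$ occurs in
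\begin{equation}\label{E:block}
\re\Big(\sum_{p=0}^kc_pa_p\cdot\sum_{r=0}^k\bar a_r\Big).
\end{equation}

We first take $\mu=0$. Let $g(\tau)=\sum_pc_p(i\tau)^p/p!$ and $\phi(\tau)=e^{-i\tau}g(\tau)=\sum_w\phi_w\tau^w$. The unknowns $c_p$ and the coefficients $\phi_p$ with the same indices determine each other. Modulo $\sigma^2$, and in the relevant weights, \eqref{E:block} equals
$$\re\big((g-i\sigma g'')e^{-i\tau}(1-i\sigma)\big)=\re\phi+\sigma(2\re\phi'+\im\phi'').$$
Thus block $d$ consists of the equations
\begin{equation}\label{E:recursion}
\re\phi_w=0\quad(w\geq0),\qquad2\re\phi_{w-1}+w\im\phi_w=0\quad(w\geq2),
\end{equation}
for $d+1\leq w\leq\min(d+k,k+1)$. The free variables are $\im\phi_0$ when $d=-k$; they are $\im\phi_0,\im\phi_1$ when $-k<d<0$; and they are $\re\phi_0,\im\phi_0,\im\phi_1$ when $d=0$. These add up to $2k+2$, so we must show that the blocks with $d\geq1$ have only the zero solution.

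Let $d\geq1$ and write $\phi_d=a+ib$. By \eqref{E:recursion}, we have $\phi=\phi^0+O(\tau^{k+2})$, where
$$\phi^0=(a+ib)\tau^d-\frac{2ia}{d+1}\tau^{d+1}.$$
The coefficient of $\tau^{d+r}$ in $e^{i\tau}\phi^0$ is
$$\gamma_r=\frac{i^r}{r!}\Big(\Big(1-\frac{2r}{d+1}\Big)a+ib\Big).$$
Let $N=k+1-d$. As $g$ has degree at most $k$, we have $\gamma_N=0$. This forces $a=b=0$ unless $d+1=2N$, that is, unless $3d=2k+1$. So $\mu=0$ proves the lemma when $k\not\equiv1\pmod3$.

We now suppose that $3d=2k+1$. Since $k\geq2$, we have $3\leq d\leq k-1$ and $N\geq2$. For all but finitely many $\mu$, the other blocks have at least the rank they have at $\mu=0$. It remains to show that block $d$ has only the zero solution for large $\mu$.

The parameter $\mu$ adds $i\mu\tau^{k-2}\sigma$ to $a_k$ and leaves the other $a_p$ unchanged. As $c_0=c_1=0$, its effect on \eqref{E:block} in weights at most $k+1$ is to add
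$$\mu\tau^{k-2}\sigma(-\im c_k+\tau\re c_k).$$
Divide the two affected equations by $\mu$ and let $\mu\to\infty$. They become $c_k=0$, and again it suffices to treat the limiting system. The equations of weight less than $k$ give $\phi=\phi^0+O(\tau^k)$, so $g$ is the Taylor polynomial of degree $k-1$ of $e^{i\tau}\phi^0$. Hence
$$\phi=\phi^0-e^{-i\tau}(\gamma_{N-1}\tau^k+\gamma_N\tau^{k+1})+O(\tau^{k+2}).$$
The two remaining equations $\re\phi_k=\re\phi_{k+1}=0$ say that $\re\gamma_{N-1}=\re(\gamma_N-i\gamma_{N-1})=0$. As $d+1=2N$, this means that
$$\re\big(i^{N-1}(a+iNb)\big)=0\qquad\text{and}\qquad\re\big(i^N(a+i(N-1)b)\big)=0.$$
For either parity of $N\geq2$, we obtain $a=b=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(2)]
Write $n-1=rk+e$ with $r\geq1$ and $0\leq e<k$. It suffices to find a regular flex for the largest allowed number of functionals, which is
$$m=r(2k+2)+2e+\lfloor2e/k\rfloor.$$

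We first glue $r$ copies of the example in Lemma \ref{L:base}. Let $f(z)=z_0+z_1$, so that $f(y)=1+t$. The kernel of $D\Psi(y)$ contains every curve
$$v=(a+ih_1)y+h_2\,ty'\qquad(a\in\R,\ h_1,h_2\in\mathcal R).$$
For these curves, $f(v)/(1+t)=a+ih_1+h_2t/(1+t)$ takes every value in $\mathcal C$. It follows that $D\Psi(y)$ is still onto when restricted to $\{v:f(v)=0\}$. The space
$$H=\{(z^1,\dots,z^r)\in(\C^{k+1})^r:f(z^1)=\dots=f(z^r)\}$$
has dimension $rk+1$ and carries $r(2k+2)$ functionals, $2k+2$ from each factor. By the preceding observation, $\tilde y=(y,\dots,y)$ is a regular flex in $H$.

We now pass to $H\oplus\C^e$, with new coordinates $\zeta_1,\dots,\zeta_e$ and the curve $(\tilde y,0)$. The coefficients of $\tilde y$ are linearly independent, so for each $u\in\mathcal C$ there is a functional $\ell^u$ on $H$ with $\ell^u(\tilde y)=u$. For $1\leq l\leq e$, put $u_l=\exp(ilt)$ and add the functionals $\ell^{u_l}+\zeta_l$ and $\ell^{u_l}-i\zeta_l$. If $2e\geq k$, also add $\ell^1+\zeta_1+\dots+\zeta_e$. The curve is still a flex.

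Varying $\zeta_l$ in the direction $u_lw_l$, with $w_l\in\mathcal C$, does not affect the old components of $D\Psi$. The new components are $\re w_l$, $\im w_l$, and possibly $\re\sum_lu_lw_l$. The first $2e$ of these can be prescribed freely. Adding constants to the $w_l$ then changes only the last one, by any real combination of $\cos lt$ and $\sin lt$ for $1\leq l\leq e$. Together with $1$, these functions form a fundamental system for a linear differential equation of order $2e+1$, so they span $\mathcal R$ when $2e\geq k$. Hence the flex is regular.
\end{proof}

\section{H\"older stability for random frames}\label{S:random}

In \cite[Theorem 4.3]{AAFG}, a two dimensional subspace on which the frame is real produces a flex of order $1$. We will find a subspace of dimension $q=k+1$ on which a random frame is real up to phases, and then deform it to obtain a flex of order $k$.

For $\varphi\in\R^m$, write $e^{i\varphi}$ for the corresponding diagonal unitary matrix. Let $\mathcal S$ be the set of column spans in $\C^m$ of the matrices $e^{i\varphi}V$, where $V$ is a real $m\times q$ matrix of rank $q$. This is a compact subset of the Grassmannian. In this section $q\geq2$ is fixed, $m$ is large, and
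$$a=\frac{m-3q}2,\qquad s=\frac m{2q}-q,\qquad p=\lfloor a+s\rfloor,\qquad\beta=\frac{q+1}{2q}.$$
Note that $a\geq2s$, that $p\leq\beta m\leq3m/4$, and that $p/m\to\beta$.

\begin{prop}\label{P:real}
Let $G$ be a $p\times m$ standard complex Gaussian matrix. With probability tending to $1$ as $m\to\infty$, the kernel of $G$ contains a member of $\mathcal S$.
\end{prop}

The proof compares a second moment with that of a unitarily invariant model. Li \cite{L} also uses a comparison with an invariant model, for rank two ambiguities. We begin with two estimates on Gram determinants.

For subspaces $U_1,\dots,U_r\subseteq\C^m$, let $[U_1,\dots,U_r]$ be the Gram determinant of the concatenation of orthonormal bases of the $U_i$. Let $V,V'$ be real standard Gaussian $m\times q$ matrices and let $\varphi,\varphi'$ be uniform in $[0,2\pi]^m$, all independent. Let $U,U',Y,R$ be the complex column spans of $e^{i\varphi}V$, $e^{i\varphi'}V'$, $e^{i\psi}V$, $V'$ respectively, where $\psi=\varphi-\varphi'$. We put
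$$D=[U,U']=[Y,R]=[\overline Y,R],\qquad\Delta=[Y,\overline Y],\qquad X=[Y+\overline Y,R].$$
Almost surely, $[Y,\overline Y,R]=X\Delta>0$.

\begin{lem}\label{L:gram}
The ratios $X/D$ and $X\Delta/D^2$ are at most $1$. There is $c=c(q)\in(0,1)$ so that if both exceed $c$, then $D\geq X^{5/9}$.
\end{lem}

\begin{proof}
Let $H$ be the Gram matrix of an orthonormal basis of $Y$, its conjugate, and a real orthonormal basis of $R$. We view it as a $3\times3$ array of $q\times q$ blocks. Choose a positive definite block diagonal matrix $P$ so that $K=PH^{-1}P$ has identity diagonal blocks. By Jacobi's formula for the minors of an inverse, the numbers $\det(I-K_{ij}^*K_{ij})$ for $(i,j)=(1,2),(1,3),(2,3)$ are $X\Delta/D^2$, $X/D$, $X/D$. As $K$ is positive definite, they are at most $1$.

If they exceed $c$, then $\|K_{ij}\|^2<1-c$ for $i\neq j$. We have $H=PK^{-1}P$, and its diagonal blocks give $P_{ii}^{-2}=(K^{-1})_{ii}$. So $\|H-I\|\leq1/10$ if $c$ is close enough to $1$. Let $Q=H_{13}$, so that $H_{23}=\overline Q$. Let $H_0$ be the upper left $2q\times2q$ corner of $H$, and let $Q_0$ be $Q$ stacked on $\overline Q$. Then $D=\det(I-Q^*Q)$ and $X=\det(I-Q_0^*H_0^{-1}Q_0)$. Hence
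$$-\log D\leq\tfrac{100}{99}\|Q\|_{HS}^2\qquad\text{and}\qquad-\log X\geq\tfrac{20}{11}\|Q\|_{HS}^2,$$
which gives $D\geq X^{5/9}$.
\end{proof}

\begin{lem}\label{L:moments}
\begin{enumerate}
\item The variable $X$ is independent of $(V,\psi)$. We have $\E X^{-a}\leq m^{q^2}$, and $\E X^{-bm}=O(1)$ for each fixed $0<b<1/2$.
\item For each $\vp>0$ there are events $\mathcal G$, depending only on $V$, so that $\Prob(\mathcal G)\to1$ and $\E[1_{\mathcal G}\Delta^{-s}]\leq e^{\vp m}$ for large $m$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The space $Y+\overline Y$ is the complexification of a real subspace of dimension $2q$. Given $(V,\psi)$, the variable $X$ therefore has Wilks' distribution \cite[Section 10.5]{Mu}. That is, it is distributed as a product of independent $\mathrm{Beta}(b_i,q)$ variables with $b_i=(m-2q-i+1)/2$ for $1\leq i\leq q$. Both bounds follow from
$$\E X^{-t}=\prod_{i=1}^q\prod_{l=0}^{q-1}\frac{b_i+l}{b_i+l-t}\qquad(0\leq t\leq a).$$

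(2) Write the rows of $V$ as $g_j=r_j\theta_j$ with $r_j=\|g_j\|$, and let $N=m/q$. For a real $2q\times2q$ matrix $T$ and a unit vector $\theta\in\R^q$, let $T[\theta]$ be the $2\times2$ compression $(I_2\otimes\theta)^\top T(I_2\otimes\theta)$. We first find events $\mathcal G$, depending only on the $\theta_j$, on which
\begin{equation}\label{E:BL}
\prod_{j=1}^m\det T[\theta_j]\geq e^{-\vp m}(\det T)^N\qquad\text{for all positive definite }T.
\end{equation}
This is an inequality of Brascamp--Lieb type, and we prove it by the usual passage to radial isotropic position \cite{B,T}.

For $S$ in the closed unit ball of the traceless symmetric $q\times q$ matrices, let $F(S)=\sum_j\log\langle e^S\theta_j,\theta_j\rangle$. By the law of large numbers and equicontinuity, $F/m$ converges uniformly in probability to $\E\log\langle e^S\theta_1,\theta_1\rangle$. By Jensen's inequality, this limit is positive for $S\neq0$. Let $\mathcal G$ be the event that $F\geq-\vp m/2$ on the ball and $F>0$ on its boundary. Then $\Prob(\mathcal G)\to1$.

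As $F(0)=0$, on $\mathcal G$ the function $F$ has an interior minimizer $S$. Let $\theta_j'=e^{S/2}\theta_j/\|e^{S/2}\theta_j\|$. Varying $e^S$ among the positive matrices of determinant one shows that $\sum_j\theta_j'\theta_j'^\top=NI$. By concavity of the logarithm, $\log\det T[\theta]\geq\tr((\log T)[\theta])$. Summing over $j$ gives $\prod_j\det T[\theta_j']\geq(\det T)^N$ for all positive definite $T$. We apply this to $T'=(I_2\otimes e^{-S/2})T(I_2\otimes e^{-S/2})$. Since $\det T'=\det T$ and $T[\theta_j]=\langle e^S\theta_j,\theta_j\rangle T'[\theta_j']$, we obtain \eqref{E:BL}.

Now let $\omega_j=(\cos\psi_j,\sin\psi_j)$ and
$$\Gamma=\frac1m\sum_jg_jg_j^\top,\qquad\Sigma=\frac2m\sum_j\omega_j\omega_j^\top\otimes g_jg_j^\top,\qquad h(\Sigma)=\frac{e^{\tr\Sigma-2q}}{\det\Sigma}.$$
Taking real and imaginary parts of $e^{i\psi}V$ gives $\Delta=\det\Sigma/(\det\Gamma)^2$. As $\tr\Sigma=2\tr\Gamma$ and $\det\Gamma\leq e^{\tr\Gamma-q}$, we have $\Delta^{-1}\leq h(\Sigma)$.

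Let $\xi_j$ be further independent $\mathrm{Beta}(1,(q-2)/2)$ variables, with $\xi_j=1$ if $q=2$. They have mean $2/q$, and $\xi_jr_j^2$ has the $\chi^2$ distribution with two degrees of freedom. So the vectors $\zeta_j=\xi_j^{1/2}r_j\omega_j$ are standard Gaussian in $\R^2$ and independent of the $\theta_j$. The matrix
$$\Sigma'=\frac1N\sum_j\zeta_j\zeta_j^\top\otimes\theta_j\theta_j^\top$$
satisfies $\E[\Sigma'\mid V,\psi]=\Sigma$. Since $h^s$ is convex, $\E[1_{\mathcal G}\Delta^{-s}]\leq\E[1_{\mathcal G}h(\Sigma')^s]$.

Let $W$ be the $2q\times2q$ Wishart matrix with $N$ degrees of freedom and mean $I$. Its density is proportional to $h(W)^{-N/2}(\det W)^{-q-1/2}$, and its Laplace transform is $\det(I+2T/N)^{-N/2}$ \cite[Chapters 2 and 3]{Mu}. On $\mathcal G$, for every symmetric $T>-\frac N2I$, inequality \eqref{E:BL} gives
\begin{equation}\label{E:laplace}
\E\big[e^{-\tr T\Sigma'}\mid(\theta_j)\big]=\prod_j\det\big((I+2T/N)[\theta_j]\big)^{-1/2}\leq e^{\vp m/2}\,\E e^{-\tr TW}.
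\end{equation}
The multivariate gamma integral states that, for $t>q-1/2$,
$$\int_{T>0}e^{-\tr T\Sigma}(\det T)^{t-q-1/2}\,dT=\Gamma_{2q}(t)(\det\Sigma)^{-t}.$$
With $t=s<N/2$, it writes $h^s$ as a positive mixture of the exponentials allowed in \eqref{E:laplace}. It also evaluates the moments of $h(W)$. Putting $\gamma(t)=(e/t)^{2qt}\Gamma_{2q}(t)$, we obtain
$$\E[1_{\mathcal G}\Delta^{-s}]\leq e^{\vp m/2}\,\E h(W)^s=e^{\vp m/2}\frac{\gamma(N/2-s)}{\gamma(N/2)}=e^{\vp m/2}\frac{\gamma(q)}{\gamma(N/2)}.$$
By Stirling's formula, the last quotient is $O(m^{q(2q+1)/2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:real}]
Take $c$ from Lemma \ref{L:gram}, and take $\mathcal G$ from Lemma \ref{L:moments} with $\vp<(2q)^{-1}\log(1/c)$. We first show that
\begin{equation}\label{E:energy}
\E[1_{\mathcal G}D^{-p}]\to(1-\beta)^{-q^2}.
\end{equation}
We have $D=\det(I-Q^*Q)$ with $Q=(V^\top V)^{-1/2}V^\top e^{-i\psi}V'(V'^\top V')^{-1/2}$. By the central limit theorem, $\sqrt m\,Q$ converges in law to a $q\times q$ standard complex Gaussian matrix $Z$. So $1_{\mathcal G}D^{-p}$ converges in law to $\exp(\beta\|Z\|_{HS}^2)$, whose mean is $(1-\beta)^{-q^2}$.

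It remains to check uniform integrability. On the event that one of the ratios in Lemma \ref{L:gram} is at most $c$, we have
$$D^{-p}\leq D^{-a-s}=\Big(\frac XD\Big)^{a-s}\Big(\frac{X\Delta}{D^2}\Big)^sX^{-a}\Delta^{-s}\leq c^sX^{-a}\Delta^{-s}.$$
This event contributes at most $c^sm^{q^2}e^{\vp m}\to0$ to the expectation. Off this event, $D^{-p}\leq X^{-5m/12}$, which is bounded in $L_{11/10}$ by Lemma \ref{L:moments}(1). This proves \eqref{E:energy}.

For a probability measure $\pi$ on the $q$-dimensional subspaces of $\C^m$, let
$$J(\pi)=\iint[U_1,U_2]^{-p}\,d\pi(U_1)\,d\pi(U_2).$$
Let $\nu$ be the law of $U$ conditioned on $\mathcal G$, and let $\nu_0$ be the unitarily invariant measure. By \eqref{E:energy}, we have $\limsup J(\nu)\leq(1-\beta)^{-q^2}$. The same limit in law holds for spans of complex Gaussian matrices, so Fatou's lemma gives $\liminf J(\nu_0)\geq(1-\beta)^{-q^2}$.

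For $\delta>0$, define
$$Z_\delta^\pi(G)=(1+1/\delta)^{pq}\int\exp\big(-\|G|_{U_1}\|_{HS}^2/\delta\big)\,d\pi(U_1).$$
Gaussian integration gives $\E Z_\delta^\pi=1$ and
$$\E Z_\delta^\pi Z_\delta^{\pi'}=\iint\det\big(I-(1+\delta)^{-2}Q^*Q\big)^{-p}\,d\pi(U_1)\,d\pi'(U_2),$$
where $Q$ is the matrix of inner products between orthonormal bases of $U_1$ and $U_2$. Thus $\E(Z_\delta^\pi)^2$ increases to $J(\pi)$ as $\delta\to0$. By invariance, $\E Z_\delta^\nu Z_\delta^{\nu_0}=\E(Z_\delta^{\nu_0})^2$. Hence $J(\nu_0)\leq J(\nu)<\infty$ and
$$\E(Z_\delta^\nu-Z_\delta^{\nu_0})^2=\E(Z_\delta^\nu)^2-\E(Z_\delta^{\nu_0})^2\to J(\nu)-J(\nu_0)\qquad\text{as }\delta\to0.$$

Let $\mathcal B$ be the event that $\ker G$ contains no member of $\mathcal S$. The variable $Z_\delta^{\nu_0}$ is unchanged when $G$ is multiplied on the right by a unitary matrix, so it is independent of $\ker G$. Therefore,
$$\Prob(\mathcal B)=\E[1_{\mathcal B}Z_\delta^{\nu_0}]\leq\E[1_{\mathcal B}Z_\delta^\nu]+\|Z_\delta^\nu-Z_\delta^{\nu_0}\|_{L_2}.$$
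Fix $m$ and let $\delta\to0$. Since $\nu$ is supported on the compact set $\mathcal S$, we have $Z_\delta^\nu\to0$ pointwise on $\mathcal B$. As $Z_\delta^\nu$ is bounded in $L_2$, the first term tends to $0$. Thus $\Prob(\mathcal B)^2\leq J(\nu)-J(\nu_0)$, which tends to $0$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:random}]
As $5q^2/k\leq20k$, the hypothesis on $m$ gives $m-n\leq\beta m-5q/2=a+s$, and so $m-n\leq p$. Let $G_0$ consist of the first $m-n$ rows of $G$. Then $\ker G_0$ has the same law as the range of $\Theta$. The existence of a flex depends only on this range, so it suffices to find the corresponding curve of frame coefficients in $\ker G_0$.

Consider the map $F(\varphi,V)=G_0e^{i\varphi}V$, where $\varphi\in\R^m$ and $V=(v_0,\dots,v_k)$ ranges over the real matrices of rank $q$. By Proposition \ref{P:real}, it has a zero with probability tending to $1$. For fixed $(\varphi,V)$, it is a surjective linear function of $G_0$. By the parametric form of Sard's theorem, almost surely $0$ is a regular value of $F$, and of its restriction to each of the $m$ hypersurfaces where an entry of $v_0$ vanishes. These hypersurfaces then meet the manifold $F^{-1}(0)$ in sets of lower dimension. We may thus choose a zero at which $F$ is a submersion and $v_0$ has no zero entry.

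Near this zero, put $b=e^{i\varphi}v_0$ and define $u_1,\dots,u_k\in\C^m$ by the coordinatewise formula
$$b\exp\Big(i\vp\sum_{l=1}^k\frac{v_l}{v_0}t^l\Big)=b+u_1t+\dots+u_kt^k+O(|t|^{k+1}).$$
Each $u_l/(i\vp)$ is a polynomial in $\vp$ with constant term $e^{i\varphi}v_l$. Hence
$$F_\vp(\varphi,V)=G_0\big(b,\,u_1/(i\vp),\dots,u_k/(i\vp)\big)$$
is smooth in $(\vp,\varphi,V)$, and $F_0=F$. By the implicit function theorem, $F_\vp$ has a nearby zero for small real $\vp\neq0$. There $b,u_1,\dots,u_k$ are linearly independent vectors in $\ker G_0$, and
$$|b+u_1t+\dots+u_kt^k|=|b|+O(|t|^{k+1}).$$
This gives a flex of order $k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:stairs}]
Let $k=\lfloor\rho/(\rho-2)\rfloor$. If $k=1$, then $\rho>4$, and the claim follows from \cite{CEHV} and Proposition \ref{P:ends}(2). If $k\geq2$, then $2+\frac2k<\rho<2+\frac2{k-1}$. Theorem \ref{T:main}(1) gives the exponent $1/k$ almost surely for large $n$. Theorem \ref{T:random}, applied with $k-1$, rules out every larger exponent with probability tending to $1$.
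\end{proof}

\end{document}
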